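\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The optimal overlap of independent runs in high-dimensional online PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Chr\'etien, Guyeux and Ho tune and stop the stochastic gradient method for online PCA by watching the inner product between parallel runs. We determine how large this overlap can be when no spectral gap is assumed. A symmetric $d\times d$ matrix is observed through $T$ uniformly sampled noisy entries with normalised second moments. With probability close to one, each run must return a unit vector whose Rayleigh quotient is within $\eps$ of the top eigenvalue. Let $d\to\infty$, $\eps\to0$ and $d^2\log^2d/(4\eps^2T)\to\ell\in(0,\infty)$. Then the best worst-case overlap of two runs with independent data and a shared random seed tends to $\int_0^1e^{-\ell u^2}du$. No algorithm does better, and a one-pass algorithm storing $O(d)$ numbers comes within any fixed tolerance. The plain stochastic gradient method with a preset constant learning rate falls strictly short. The seed has a threshold at $\log_2d$ bits: $\omega(d)$ seed values suffice, whereas with $o(d)$ values the worst-case overlap vanishes, however large $T$ is.
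\end{abstract}

\section{Introduction}
\subsection{Background}

The stochastic gradient method for PCA, due to Oja \cite{oja}, approximates a leading eigenvector while storing a single vector. It needs no gap between the first two eigenvalues \cite{shamir,azl,gkty}, and it applies when the matrix is revealed one random entry at a time \cite{desa,cgh}.

Its user still has to pick a learning rate and decide when to stop. Chr\'etien, Guyeux and Ho \cite{cgh} propose one statistic for both decisions, the average inner product between parallel runs. Learning rates are rewarded according to this overlap, and the computation ends when the overlap is close to one.

Their analysis is gap-free, and this raises a question about the statistic. Without a gap there are many mutually orthogonal good answers, so two successful runs need not resemble each other. Can accurate runs on independent data always be made to agree, and at what cost? The same question arises for anyone who wants a principal component to be reproducible on fresh data.

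\subsection{Our contribution}

We answer this question exactly in the limit of high dimension and small error, for streams whose entries may be noisy.
\begin{itemize}
\item We compute the best overlap that an accurate algorithm can guarantee, as a function of the sample size. It is governed by the rate at which the logarithm of the number of eigenvalues grows below the top of the spectrum.
\item We approach this value in one pass and linear memory. The algorithm runs a bank of stochastic band-pass filters, reads the growth rate from the norms of their outputs, and combines at most two of them.
\item We show that the runs must share about $\log_2d$ random bits, and that this many are enough. In particular, for runs that share nothing, no amount of data guarantees a large overlap.
\end{itemize}

\subsection{Organisation of the paper}

Section~\ref{sec:main} gives the model, the results and the comparison with earlier work. The main theorem is proved in Section~\ref{sec:proof} and the other results in Section~\ref{sec:other}. Section~\ref{sec:imp} counts the cost of the algorithm. Appendix~\ref{sec:app} contains four technical lemm\ae.

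\section{Main results}\label{sec:main}
\subsection{The stream and the stochastic gradient algorithm}

Let $A\in\mathbb R^{d\times d}$ be symmetric, with largest eigenvalue $\lambda_1$. An \emph{entry stream} is an i.i.d.\ sequence $(i_t,j_t,Y_t)$, $t\le T$, such that
\begin{itemize}
\item $(i_t,j_t)$ is uniform on $\{1,\dots,d\}^2$ and $\E[Y_t\mid i_t=i,j_t=j]=A_{ij}$;
\item every row and column of the array $\E[Y_t^2\mid i_t=i,j_t=j]$ has sum at most $1$.
\end{itemize}
The model of \cite{cgh} is the case of \emph{exact entries}, where $Y_t=A_{i_tj_t}$ and $\|A\|\le1$. The matrices $A_t=d^2Y_te_{i_t}e_{j_t}^*$ satisfy, with $\sigma=d$,
\begin{equation}\label{eq:model}
\E A_t=A,\quad \operatorname{rank}A_t\le1,\quad \E A_t^*A_t\preceq\sigma^2I,\quad \E A_tA_t^*\preceq\sigma^2I .
\end{equation}
Write $\hat z=z/\|z\|$, with $\hat 0=e_1$. The plain stochastic gradient method starts from a standard Gaussian vector $z_0$, iterates
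\begin{equation}\label{eq:sgd}
z_t=(I+\eta A_t)z_{t-1},
\end{equation}
and returns $\hat z_T$.

A \emph{procedure} is any measurable rule that computes a unit vector $w$ from the stream, a random seed and private randomness. The law of the seed does not depend on the stream. Two \emph{runs} $w,w'$ use the same seed, independent streams with the same law, and independent private randomness. Their \emph{overlap} is $\E\ip w{w'}$. A procedure is \emph{$(\eps,\gamma)$-accurate} if, on every entry stream,
\begin{equation}\label{eq:acc}
\Prob(w^*Aw\ge\lambda_1-\eps)\ge1-\gamma .
\end{equation}

\subsection{Main theorem}

We let $\eps$ and $T$ depend on $d$, in the regime
\begin{equation}\label{eq:regime}
d\to\infty,\qquad \eps\to0,\qquad \frac{d^2\log^2d}{4\eps^2T}\to\ell\in(0,\infty).
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:regime}, fix $\gamma\in(0,1)$, and put
\[
\Lambda(\ell)=\int_0^1e^{-\ell u^2}\,du .
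\]
\begin{enumerate}
\item[(a)] For every $(\eps,\gamma)$-accurate procedure, whatever its memory and its seed, there is an entry stream on which
$\E|\ip w{w'}|\le\Lambda(\ell)+\gamma+o(1)$.
\item[(b)] There is a one-pass procedure storing $O_{\gamma,\ell}(d)$ real numbers which, for large $d$, is $(\eps,\gamma)$-accurate and satisfies
$\E\ip w{w'}\ge\Lambda(\ell)-\gamma$
on every entry stream. Its seed can be restricted to $N$ values whenever $N/d\to\infty$.
\end{enumerate}
\end{theorem}

The condition on $N$ is of the right order, for every sample size.

\begin{theorem}\label{thm:seed}
Let $d,T,\eps,\gamma$ be arbitrary. For every $(\eps,\gamma)$-accurate procedure whose seed takes at most $N$ values, there is an entry stream on which
\[
\E|\ip w{w'}|\le4\eps+\gamma+\sqrt{2N/d}.
\]
\end{theorem}

Tuning the learning rate in advance does not make the plain method optimal.

\begin{proposition}\label{prop:sgd}
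Assume \eqref{eq:regime}. Run \eqref{eq:sgd} with a deterministic $\eta=\eta_d>0$, the seed being $z_0$. If \eqref{eq:acc} holds with $\gamma=1/2$ on all streams of exact entries, then the overlap on the exact entries of $A=I$ is at most $e^{-\ell}+o(1)$.
\end{proposition}

The method also covers the accuracy criterion of \cite{azl,gkty} and the usual model of streaming PCA.

\begin{theorem}\label{thm:var}
Theorem~\ref{thm:main} remains true after either of the following changes.
\begin{enumerate}
\item[(i)] Replace \eqref{eq:acc} by $\E\|\Pi w\|^2\le\gamma$, where $\Pi$ is the spectral projector of $A$ on $(-\infty,\lambda_1-\eps)$, and replace $\Lambda(\ell)$ by $e^{-\ell}$.
\item[(ii)] Replace entry streams by i.i.d.\ streams $A_t=X_tX_t^*$ satisfying \eqref{eq:model} for a given $\sigma$, and replace \eqref{eq:regime} by $d\to\infty$, $\eps\sqrt d/\sigma\to0$ and $\sigma^2\log^2d/(4\eps^2T)\to\ell$.
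\end{enumerate}
\end{theorem}

Since $\Lambda(\ell)=1-\ell/3+O(\ell^2)$, an overlap of $1-\rho$ costs
\[
T\sim\frac{d^2\log^2d}{12\,\eps^2\rho}
\]
entries, the limits being $d\to\infty$, then $\gamma\to0$, then $\rho\to0$. The plain method needs at least three times as many. For large $\ell$, the optimal overlap is of order $\ell^{-1/2}$, while that of the plain method is exponentially small. Finally, a procedure may ignore data, so part (a) bounds the guaranteed overlap by $\gamma+o(1)$ when $T=o(d^2\eps^{-2}\log^2d)$. The hard streams have $|Y_t|\le1$, and for such streams accuracy alone costs $O(d^2\eps^{-2}\log d)$ entries by the matrix Bernstein inequality.

Theorems~\ref{thm:main}(a) and~\ref{thm:seed} use noisy entries. This cannot be avoided when memory is unrestricted, since $O(d^2\log d)$ exact entries reveal $A$. Theorem~\ref{thm:main}(b) and Proposition~\ref{prop:sgd} apply to exact entries.

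The closest earlier work is that of Gu, Kumar, Tian and Yang \cite{gkty}. They obtain gap-free accuracy rates that are tight up to logarithms. They compare the product of the updates with its mean in Frobenius norm, and they give independent runs a common Gaussian start in order to aggregate them. We use both ideas, and Lemma~\ref{lem:trace}(a) is a variant of their trace inequality. Their lower bounds concern accuracy and do not limit the overlap.

Ahn et al.\ \cite{ahn} find the order of the deviation between independent runs in convex optimisation. The stronger requirement that two runs return identical outputs is the replicability of \cite{ilps}. For that notion, squared logarithms appear in the learning of finite classes \cite{bun}, and lower bounds for gap-free Gaussian PCA are proved in \cite{nssdpi}. Fixed-point theorems are used to bound the randomness of replicable learners in \cite{cmy,dpvv}, and Theorem~\ref{thm:seed} follows that line. To our knowledge, neither the optimal overlap nor the seed threshold was known for PCA.

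\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We measure distances from the top of the spectrum in units of $\theta$, where
\[
\theta=\frac{\sigma\log d}{2\sqrt T},\qquad D=\frac{\lambda_1I-A}{\theta},\qquad r=\frac\eps\theta\to\ell^{-1/2}.
\]
The eigenvalues $0=D_1\le\dots\le D_d$ of $D$ are called \emph{depths}. The event in \eqref{eq:acc} is $\{w^*Dw\le r\}$. Integrating over level sets gives
\begin{equation}\label{eq:F}
F(r):=\int_0^1\min\bigl\{1,r\sqrt{\log(1/y)}\bigr\}\,dy=\int_0^1e^{-u^2/r^2}du\to\Lambda(\ell),
\end{equation}
and $F$ is $1$-Lipschitz.

Both halves of the proof make the following principle precise. If about $d^{\psi(x)}$ eigenvalues lie near depth $x$, then the best overlap for outputs located at that depth is $e^{-\psi'(x)^2}$.

\subsection{The bound for all procedures}

Fix a Lipschitz function $s:[0,L]\to[0,\infty)$ with $s(0)>0$, $s(L)=0$ and $\int_0^Ls\le1$, and put $\psi(x)=\int_0^xs$. Draw $x_1,\dots,x_d$ independently from the density $\pi(x)\propto d^{\psi(x)}$ on $[0,L]$, and let $A=\theta\operatorname{diag}(L-x_i)$. Off the diagonal let $Y_t=0$. At $(i,i)$ let $Y_t=\pm1$ with mean $A_{ii}$. Since $\theta\to0$, this is an entry stream for large $d$.

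\begin{lemma}\label{lem:converse}
We have $\min_ix_i\to0$ in probability and, uniformly over procedures,
\[
\E|\ip w{w'}|\le\E\sum_iw_i^2e^{-s(x_i)^2}+o(1).
\]
\end{lemma}

\begin{proof}
For fixed small $\beta>0$, we have $\Prob(x_i\le\beta)\ge\frac{\beta}{2L}d^{\psi(\beta/2)-1}$ and $\psi(\beta/2)>0$. This gives the first claim.

Fix $i$, the seed, and all $x_j$ with $j\ne i$. Write $\E_x$ for the conditional expectation given $x_i=x$. The $\chi^2$-divergence between the laws of one observation under $x$ and under $x'$ is at most
\begin{equation}\label{eq:chi}
\frac{\theta^2(x-x')^2}{d^2(1-\theta^2L^2)}=(1+o(1))\frac{\theta^2(x-x')^2}{\sigma^2}.
\end{equation}
Applying Cauchy--Schwarz to the likelihood ratio of the $T$ observations, as in \cite{cr}, we obtain
\[
(\E_x|w_i|)^2\le\exp\Bigl((1+o(1))\frac{(x-x')^2\log^2d}{4}\Bigr)\,\E_{x'}w_i^2 .
\]
Choose $x'=x+2s(x)/\log d$. For large $d$ this is an increasing map of $[0,L]$ into itself, with derivative $1+o(1)$ almost everywhere. Uniformly in $x$, the exponential factor is $e^{s(x')^2+o(1)}$, and $\pi(x)=\pi(x')e^{-2s(x')^2+o(1)}$. A change of variables gives
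\[
\int(\E_x|w_i|)^2\pi(x)\,dx\le(1+o(1))\int e^{-s(x')^2}\,\E_{x'}w_i^2\;\pi(x')\,dx' .
\]
Given $A$ and the seed, the runs are independent, and $|\ip w{w'}|\le\sum_i|w_i||w_i'|$. Average the last display over the fixed variables and sum over $i$. \qed
\end{proof}

Now take
\[
a=e^{-\ell},\quad b=\int_a^1\sqrt{\log(1/y)}\,dy,\quad L=\frac{1-a}b,\quad s_*(x)=\sqrt{\log\frac1{a+bx}} .
\]
Then $\int_0^Ls_*=1$, and $a+b\ell^{-1/2}=\Lambda(\ell)$ by \eqref{eq:F}. Given $\beta>0$, let $s(x)=\min\{s_*(x),C(L-x)\}$, with $C$ so large that $e^{-s(x)^2}\le a+bx+\beta$ on $[0,L]$. This function is admissible.

With probability at least $1-\gamma-o(1)$, the output is accurate and $\min_ix_i\le\beta$, so that $\sum_iw_i^2x_i\le r+\beta$. Lemma~\ref{lem:converse} yields
\[
\E|\ip w{w'}|\le a+b(r+\beta)+\beta+\gamma+o(1).
\]
Some realisation of $A$ satisfies the same bound. As $\beta$ is arbitrary, part (a) follows.

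\subsection{A stochastic band-pass filter}

The proof of (b) uses only \eqref{eq:model}, the convergence of $r$, and $T\ge d$. Note that \eqref{eq:model} implies $\|A\|\le\sigma$. Fix $\delta>0$, small in terms of $\gamma$ and $\ell$, and set
\begin{gather*}
K=4\delta^{-2},\qquad\Delta=\delta^5,\qquad\omega=K\Delta^2,\qquad\tau=(\log\log d)^{-1/4},\\
n=\Bigl\lceil\frac{K\log d}{2\tau^2}\Bigr\rceil,\qquad m=\Bigl\lfloor\frac{(1-\delta)T}{2n+1}\Bigr\rfloor,\qquad\eta=\frac\tau{m\theta}.
\end{gather*}
Terms $o(1)$ refer to $d\to\infty$ at fixed $\delta$ and are uniform over streams. The constants in $O(\delta)$ are absolute.

The seed contains a starting vector $g$. We require that, uniformly over nonzero matrices $C$,
\begin{align}
\E\|Cg\|^2&=(1+o(1))\|C\|_F^2,\label{eq:g1}\\
\E|g^*Cg-\tr C|&\le\sqrt2\|C\|_F+o(1)\|C\|_1,\label{eq:g2}\\
\Prob(\|Cg\|\le\delta\|C\|_F)&\le3\delta .\label{eq:g3}
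\end{align}
Here $\|\cdot\|_p$ is the Schatten norm. By Lemma~\ref{lem:seed}, $g$ may be Gaussian, or uniform on a suitable list of any length much larger than $d$.

Given a shift $\lambda$, an \emph{epoch} reads two blocks of $m$ observations. Let $U$ and $U'$ be the products of the steps $I+\eta(A_t-\lambda I)$ over the two blocks. The epoch multiplies the current vector by
\begin{equation}\label{eq:H}
H=I-(I-U')(I-U).
\end{equation}
The \emph{filter} is the product $Z=H_n\cdots H_1$ of $n$ epochs. It is a stochastic form of the folded spectrum method \cite{wz}. Its useful feature is that the first-order noise in \eqref{eq:H} is multiplied by $I-\E U$, which is small near $\lambda$.

Define the spectral profile
\[
\Psi(x)=\log_d\sum_id^{-K(D_i-x)^2}.
\]
It satisfies $-Kx^2\le\Psi(x)\le1$, and $\Psi(x)\le1-Kx^2$ for $x\le0$.

\begin{proposition}\label{prop:filter}
Let $\lambda=\lambda_1-\theta x$, with $x$ deterministic and bounded. Put $M=\E Z$, $z=Zg/\|M\|_F$ and $u=Mg/\|M\|_F$.
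\begin{enumerate}
\item[(i)] $\|M\|_F^2=d^{\Psi(x)+o(1)}$ and $\E\|z\|^2\le d^{o(1)}$.
\item[(ii)] Suppose that $\Psi(x)\ge-1$, and that $s\ge0$ is bounded and satisfies
\begin{equation}\label{eq:slope}
s\Delta\ge\max_\pm\Psi(x\pm\Delta)-\Psi(x)+2\omega .
\end{equation}
Put $V=e^{s^2/(1-\delta)}$. Then $\E\|z\|^2\le V+o(1)$, $\E\|z-u\|^2\le V-1+o(1)$, and
\begin{equation}\label{eq:local}
\E\|\mathbf 1_{\{|D-x|>\delta\}}z\|^2\le(\log d)^{-1+o(1)} .
\end{equation}
\item[(iii)] If moreover $\Psi(x)\ge\omega$, then $\Prob(\|z\|\ge1/2)\to1$, and two runs with the same $g$ satisfy $\E\ip{\hat z}{\hat z'}\ge1/V-o(1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the \emph{noise level} defined in Appendix~\ref{sec:app}. One step has mean $I-\frac\tau m(D-x)$ and noise level $\eta^2\sigma^2$. By Lemma~\ref{lem:noise}, $U$ has noise level
\begin{equation}\label{eq:v}
v=(1+o(1))\,m\eta^2\sigma^2=(1+o(1))\frac{4K}{(1-\delta)\log d}.
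\end{equation}
In particular $\eta\sigma\to0$, so the mean of one step is positive definite.

Let $R=I-\E U$. Its eigenvalue at depth $x+y$ is $1-(1-\tau y/m)^m$. This equals $\tau y+O(\tau^2)$ for bounded $y$, increases with $y$, and is at most $1$. Hence $B=\E H=I-R^2$ satisfies $0\preceq B\preceq I$, and $M=B^n$. The eigenvalue of $M^2$ at depth $x+y$ is $d^{-Ky^2+o(1)}$ for bounded $y$, and decreases for $y\ge0$. Since $\Psi(x)$ is bounded below, depths beyond a large constant contribute at most $d^{\Psi(x)-1}$ to $\|M\|_F^2$ and to the sum defining $\Psi(x)$. Thus $\|M\|_F^2=d^{\Psi(x)+o(1)}$.

By Lemma~\ref{lem:noise}, $H$ has noise level $3v$. The parameter $\beta$ of Lemma~\ref{lem:trace} is therefore $(3+o(1))v$, and
\begin{equation}\label{eq:beta}
\beta=O(1/\log d),\qquad n\beta=O(\tau^{-2})=o(\log\log d).
\end{equation}
Lemma~\ref{lem:trace}(a) and \eqref{eq:g1} complete the proof of (i).

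For (ii), let $\varrho=\min\{s/(2K),\delta\}$ and $P=\mathbf 1_{\{|D-x|\le\varrho\}}$. If $\pm y>s/(2K)$, then
\[
-Ky^2\le-K(y\mp\Delta)^2-s\Delta+\omega .
\]
By \eqref{eq:slope}, the depths with $|D_i-x|>s/(2K)$ contribute at most $2d^{\Psi(x)-\omega}$ to the sum defining $\Psi(x)$. Those with $|D_i-x|>\delta$ contribute at most $d^{-3}\le d^{\Psi(x)-2}$. So, for large $d$,
\[
\|(I-P)M\|_F^2\le d^{-\omega/2}\|M\|_F^2 .
\]
Apply Lemma~\ref{lem:trace}(b) with $\kappa^n=d^{-\omega/2}$, for which $1-\kappa$ is of order $\tau^2$. With $Z_P=(PH_nP)\cdots(PH_1P)$ and \eqref{eq:beta}, it gives
\begin{equation}\label{eq:ZP}
\E\|Z-Z_P\|_F^2\le(\log d)^{-1+o(1)}\|M\|_F^2 .
\end{equation}

The matrices $P(I-U')$ and $(I-U)P$ have means of norm at most $\tau(\varrho+o(1))$. By Lemma~\ref{lem:noise}, $PHP$ has noise level $v_P=2\tau^2(\varrho+o(1))^2v+v^2$. By \eqref{eq:v},
\[
nv_P=\frac{4K^2\varrho^2}{1-\delta}+o(1)\le\log V+o(1).
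\]
On the range of $P$ we have $B\succeq(1-o(1))I$. Lemma~\ref{lem:trace}(a), applied in that space, gives $\E\|Z_P\|_F^2\le(V+o(1))\|M\|_F^2$. By \eqref{eq:ZP}, the same bound holds for $Z$. Now (ii) follows from \eqref{eq:g1}, \eqref{eq:ZP} and the identity $\E\|Z-M\|_F^2=\E\|Z\|_F^2-\|M\|_F^2$.

For (iii), write $\ip zu=g^*Cg$ with $C=MZ/\|M\|_F^2$, and note that $\|M\|_F^2\ge d^{\omega-o(1)}$. By Lemma~\ref{lem:noise}, $Z$ has noise level $e^{3nv}=d^{o(1)}$. So $\tr C$ has mean $1$ and variance at most $d^{o(1)}/\|M\|_F^2\to0$. Also,
\[
\E\|C\|_1\le\frac{\E\|Z\|_F}{\|M\|_F}=O(1),\qquad \E\|C\|_F\le\frac{\E\|Z\|_F}{\|M\|_F^2}\to0 .
\]
By \eqref{eq:g2}, $\ip zu\to1$ in probability. Likewise $\|u\|\to1$. Hence $\|z\|\ge1-o(1)$ with probability tending to one. Jensen's inequality gives
\[
\E\ip{\hat z}{\hat u}=\E\frac1{\max\{\|z\|,1\}}+o(1)\ge V^{-1/2}-o(1).
\]
Since $\hat u$ is a function of $g$, we conclude with
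$\E\ip{\hat z}{\hat z'}=\E\|\E[\hat z\mid g]\|^2\ge(\E\ip{\hat z}{\hat u})^2$. \qed
\end{proof}

\subsection{The procedure}\label{sec:proc}

The seed consists of $g$ and an independent $\zeta$, uniform on $\{0,1,\dots,N_0-1\}/N_0$, where $N_0=\lceil\delta^{-9}\rceil$. The number $\zeta$ serves for shared random rounding, as in \cite{ilps}. Ties are broken by a fixed rule, and the output is $e_1$ if an instruction is undefined.

\begin{enumerate}
\item \emph{Burn-in.} Run \eqref{eq:sgd} from $g$ on $T_0=\lfloor\delta T\rfloor$ observations, with learning rate $\eta_0=\delta^2/(\sigma\sqrt{T_0})$. Set $\tilde\lambda=(\|z_{T_0}\|^{1/T_0}-1)/\eta_0$.

\item \emph{Filters.} Consider the shifts $-j\theta\Delta$, $j\in\mathbb Z$, that lie within $2\delta^{-3}\theta$ of $\tilde\lambda$. Run their filters $Z_j$ in parallel from $g$ on the next $2nm$ observations. Let $\hat z_j$ be the direction of $Z_jg$, and compute the integer levels
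\[
q_j=\bigl\lfloor\omega^{-1}\log_d\|Z_jg\|^2+\zeta\bigr\rfloor ,
\]
with $q_j=-\infty$ if $Z_jg=0$.

\item \emph{Selection.} Let $j_0$ be the first index with $q_j\ge-1$. Let $j_1$ be the first with $q_j\ge2$, or $\infty$ if there is none.

\emph{Case A: $j_1\ge j_0+2$.} Set $w^0=\hat z_{j_0}$.

\emph{Case B: $j_1\le j_0+1$.} Put $y_j=(j-j_1)\Delta$ and $s_j=(q_{j+1}-q_j)_+\,\omega/\Delta$. Let $j_2$ be the first $j\ge j_1$ with $s_j=0$ or $y_j\ge1/\delta$. Over probability vectors $p$ on $\{j_1,\dots,j_2\}$, solve
\begin{equation}\label{eq:LP}
\text{maximise }\sum_jp_je^{-s_j^2}\quad\text{subject to}\quad\sum_jp_jy_j\le r-6\delta .
\end{equation}
Take a vertex solution, which has at most two nonzero weights. If the two corresponding $y_j$ differ by less than $3\delta$, move all the weight to the one with the smaller $s_j$. Let $w^0$ be the direction of $\sum_j\sqrt{p_j}\,\hat z_j$.

\item \emph{Averaging.} From $w^0$, make $m$ further steps $I+\eta(A_t-\lambda I)$ with $\lambda=\tilde\lambda+\delta^{-3}\theta$. Return the direction $w$ of the average of these $m$ iterates.
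\end{enumerate}
At most $T$ observations are used.

\subsection{Analysis of the procedure}

\subsubsection*{Burn-in.}
Let $Z^0$ be the product of the burn-in steps and $M^0=(I+\eta_0A)^{T_0}$ its mean. Lemma~\ref{lem:trace}(a) gives $\E\|Z^0-M^0\|_F^2\le2\delta^4\|M^0\|_F^2$. By \eqref{eq:g1}, \eqref{eq:g3} and Markov's inequality, $\|Z^0g\|/\|M^0\|_F\in[\delta/2,1/\delta]$ with probability $1-O(\delta)$. Moreover $\|M^0\|_F/(1+\eta_0\lambda_1)^{T_0}\in[1,\sqrt d]$. On this event,
\begin{equation}\label{eq:burn}
|\tilde\lambda-\lambda_1|\le(1+o(1))\frac{\log d}{2\eta_0T_0}\le\delta^{-3}\theta .
\end{equation}
Let $x_j=\lambda_1/\theta+j\Delta$ be the depth of the $j$-th shift. Under \eqref{eq:burn}, the bank contains every $j$ with $|x_j|\le\delta^{-3}$. It is contained in the deterministic set $J=\{j:|x_j|\le3\delta^{-3}\}$, of size $O(\delta^{-8})$. We apply Proposition~\ref{prop:filter} to each $j\in J$ and use union bounds, so no conditioning on \eqref{eq:burn} is needed.

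\subsubsection*{Ideal levels.}
Put $\bar q_j=\lfloor\Psi(x_j)/\omega+\zeta\rfloor$ for $j\in\mathbb Z$. For each $j$, at most one value of $\zeta$ puts $\Psi(x_j)/\omega+\zeta$ at distance less than $1/(2N_0)$ from an integer. With probability $1-O(\delta)$ this happens for no $j\in J$, and we fix such a $\zeta$.

If $\bar q_j\ge2$, then $\Psi(x_j)\ge\omega$, and \eqref{eq:slope} holds with $s=2/\Delta$. So parts (i) and (iii) of Proposition~\ref{prop:filter} show that, with probability $1-o(1)$, for all $j\in J$,
\begin{equation}\label{eq:levels}
q_j\le\bar q_j,\qquad\text{and}\qquad q_j=\bar q_j\ \text{ if }\bar q_j\ge2 .
\end{equation}
Let $\bar\jmath_0,\bar\jmath_1$ be the indices of Step~3 computed from the ideal levels. The grid point in $[0,\Delta)$ has $\Psi\ge-\omega$, while $\Psi\le-3$ on $(-\infty,-\delta]$. Hence $-\delta\le x_{\bar\jmath_0}<\Delta$.

\subsubsection*{The ideal levels are in Case A.}
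At $j=\bar\jmath_0$ we have $\bar q_j\ge-1$ and $\bar q_{j\pm1}\le1$. Thus $\Psi(x_j)\ge-2\omega$, and \eqref{eq:slope} holds with $s=5\omega/\Delta=20\delta^3$. By Proposition~\ref{prop:filter}(ii) and \eqref{eq:g3}, with probability $1-O(\delta)$ this filter has $\|u\|\ge\delta$ and $\|z-u\|\le\delta^2$. Then $\|z\|\ge\delta/2$, so $q_j=\bar q_j$.

In view of \eqref{eq:levels}, the procedure is in Case A with $j_0=\bar\jmath_0$, and $\|w^0-\hat u\|\le2\delta$. The vector $\hat u$ is common to both runs, so the overlap of $w^0$ is $1-O(\delta)$.

\subsubsection*{The ideal levels are in Case B.}
By \eqref{eq:levels}, $j_1=\bar\jmath_1$ and $j_0\ge\bar\jmath_0$, so the procedure is in Case B. The numbers $j_2,s_j,p_j$ depend only on the values $\max\{q_j,1\}$. They therefore coincide with their ideal values, which are deterministic and which we use from now on.

The ideal levels increase strictly from $j_1-1$ to $j_2$. They are at least $2$ on $\{j_1,\dots,j_2\}$ and never exceed $1/\omega+1$. Hence $\Delta\sum_js_j\le1$, and by Lemma~\ref{lem:LP} the value of \eqref{eq:LP} is at least $F(r)-O(\delta)$. Merging two weights does not lower this value.

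For $j_1\le j\le j_2$, condition \eqref{eq:slope} holds at $x_j$ with $s=s_j+3\omega/\Delta=s_j+12\delta^3$. Proposition~\ref{prop:filter}(iii) gives
\[
\E\ip{\hat z_j}{\hat z_j'}\ge e^{-s_j^2}-O(\delta)-o(1).
\]
If two indices are retained, their depths differ by at least $3\delta$. By \eqref{eq:local}, the corresponding vectors are asymptotically orthogonal, both within a run and across runs. So the overlap of $w^0$ is at least
\[
\sum_jp_je^{-s_j^2}-O(\delta)-o(1)\ge F(r)-O(\delta)-o(1).
\]

\subsubsection*{Accuracy.}
In Case B, $x_j\le y_j+2\Delta$, and $\sum_jp_jy_j\le r-3\delta$ after merging. In Case A, $x_{j_0}<\Delta$. Write $w^0=a+b$ with $a=\mathbf 1_{\{D\le1/\delta+1\}}w^0$. In both cases, \eqref{eq:local} shows that with probability $1-O(\delta)-o(1)$,
\begin{equation}\label{eq:ab}
a^*Da\le r-\delta,\qquad\|b\|^2\le(\log d)^{-1/2}.
\end{equation}
The small part $b$ could lie at a very large depth. Step~4 removes its effect.

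Condition on Steps 1--3, and suppose that \eqref{eq:burn} and \eqref{eq:ab} hold. One step now has mean $G=I-\frac\tau m(D+c)$ with $0\le c\le2\delta^{-3}$, and $0\preceq G\preceq I$. Let $f_0=w^0,f_1,\dots,f_m$ be the iterates, and let $\xi_k$ be the $k$-th centred observation of this stage. The average of $f_1,\dots,f_m$ is
\[
\bar f=GG_1w^0+\eta\sum_{k=1}^mG_k\xi_kf_{k-1},\qquad G_k=\frac1m\sum_{i=0}^{m-k}G^i .
\]
At depth $y$, the eigenvalue of $G_k$ is at most $\min\{1,1/(\tau y)\}$. Hence $\|G_k\|\le1$ and $\|D^{1/2}G_k\|^2\le1/\tau$.

The terms of the sum are martingale differences, and $\E\|f_k\|^2\le(1+\eta^2\sigma^2)^m\le2$. So the sum, multiplied by $(I+D)^{1/2}$, has second moment $O(v/\tau)\to0$. Furthermore,
\[
\|GG_1a-a\|=O(\tau),\quad\|D^{1/2}GG_1a\|\le\|D^{1/2}a\|,\quad\|D^{1/2}GG_1b\|^2\le\frac{\|b\|^2}\tau\to0 .
\]
With conditional probability $1-o(1)$, we thus have $\|w-w^0\|=o(1)$ and $w^*Dw\le r$.

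For large $d$, the procedure is accurate with probability $1-O(\delta)$ and has overlap at least $\Lambda(\ell)-O(\delta)$. Choose $\delta$ small enough. To use only $N$ seed values, take $g$ from a list of length $\lfloor N/N_0\rfloor$. This proves (b). \qed

\section{Proofs of the other results}\label{sec:other}

\subsection{Proof of Theorem \ref{thm:seed}}

Let $\mathcal K=\{B:0\preceq B\preceq I,\ \tr B=d/2\}$. For $B\in\mathcal K$, take $A=B/2$ and add independent $\mathcal N(0,1/(2d))$ noise to each observed entry. This is an entry stream, and its law is continuous in $B$ in total variation. So $\Gamma(B)=\E ww^*$ is continuous.

By Brouwer's theorem, the Euclidean projection of $B-\Gamma(B)$ onto $\mathcal K$ equals $B$ for some $B\in\mathcal K$. With $\Gamma=\Gamma(B)$, this $B$ minimises $B'\mapsto\tr(\Gamma B')$ on $\mathcal K$.

Let $Q$ be the spectral projector of $\Gamma$ on $(2/d,\infty)$. Since $\tr\Gamma=1$, its rank is less than $d/2$. We claim that $BQ=0$. In an eigenbasis of $\Gamma$, the diagonal of $B$ lies in $[0,1]^d$ and sums to $d/2$. So some diagonal entry outside the range of $Q$ is less than $1$. If a diagonal entry inside that range were positive, moving a little mass from it to the former would give a diagonal $B'\in\mathcal K$ with smaller $\tr(\Gamma B')$. Thus these entries vanish, and $B\succeq0$ gives the claim.

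Since $AQ=0$ and $\lambda_1\ge1/4$, an accurate output has $\|Qw\|^2\le4\eps$. Hence
\[
\E|\ip{Qw}{Qw'}|\le\E\|Qw\|^2\le4\eps+\gamma .
\]
Let $\pi_k$ be the probability of the $k$-th seed value, and let $\Gamma_k$ be the conditional second-moment matrix of $(I-Q)w$ given that value. Then $\pi_k\Gamma_k\preceq(2/d)I$ and $\tr\Gamma_k\le1$. Therefore
\[
\E\ip{(I-Q)w}{(I-Q)w'}^2=\sum_k\pi_k\tr\Gamma_k^2\le2N/d .
\]
The two estimates give the theorem. \qed

\subsection{Proof of Proposition \ref{prop:sgd}}

Let $N_i$ be the number of visits to $(i,i)$. Put $\nu=T/d^2\to\infty$, $h=\eta d^2$ and $G_i=(N_i-\nu)/\sqrt\nu$. For diagonal $A$ and start $g$, the output is proportional to $(g_i(1+hA_{ii})^{N_i})_i$. Pass to a subsequence along which $c_d=\sqrt\nu\log(1+h)\to c\in[0,\infty]$.

The $G_i$ are exchangeable, their exponential moments are bounded, and $(G_1,G_2)$ tends to a pair of independent standard Gaussians. By Chebyshev's inequality, the averages over $i$ used below converge in probability to their Gaussian expectations.

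Suppose $c^2<\ell$. Choose $\beta>0$ with $(1+\beta)c<\sqrt\ell$, and let $A_{11}=1$ and $A_{ii}=1-(1+\beta)\eps$ for $i>1$. Since $h\sqrt\nu\to c$, up to a factor bounded in probability $w_1^2$ is at most
\[
d^{-1}e^{2\nu h(1+\beta)\eps}=d^{(1+\beta)c/\sqrt\ell-1+o(1)}\to0 .
\]
The error $(1+\beta)\eps(1-w_1^2)$ then exceeds $\eps$ with probability tending to one. Hence $c^2\ge\ell$.

For $A=I$ we have $w_i\propto g_ie^{c_dG_i}$. If $c<\infty$, then $\ip w{w'}\to e^{c^2}/e^{2c^2}\le e^{-\ell}$ in probability. If $c=\infty$, then for each fixed $u$ the mass of $w$ outside $\{i:G_i>u\}$ tends to zero. This set is independent of $w'$, so $\E|\ip w{w'}|\le\Prob(G_1>u)^{1/2}+o(1)$. Letting $u\to\infty$ shows that the overlap tends to zero. \qed

\subsection{Proof of Theorem \ref{thm:var}}

(i) For part (a), fix $0<c<\sqrt\ell$. Apply Lemma~\ref{lem:converse} with $L=1/c$ and $s(x)=\min\{c,C(L-x)\}$, where $C$ is so large that $s=c$ on $[0,\ell^{-1/2}+\beta]$ for some $\beta>0$. It gives $\E|\ip w{w'}|\le e^{-c^2}+\gamma+o(1)$. Let $c\uparrow\sqrt\ell$.

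For part (b), replace \eqref{eq:LP} by the choice of the index with the smallest $s_j$ among those with $y_j\le r-6\delta$. Either $j_2$ is among them and $s_{j_2}=0$, or there are at least $(r-6\delta)/\Delta$ of them. In both cases the chosen $s_j$ is at most $1/(r-6\delta)$. The analysis above gives overlap at least $e^{-\ell}-\gamma$ for small $\delta$, and \eqref{eq:local} gives $\E\|\Pi w\|^2=O(\delta)$.

(ii) The proof of (b) applies unchanged. For (a), rescale so that $\sigma^2=3d$, which gives $\theta\to0$. Take $A=\operatorname{diag}(1-\theta x_i)$. Let $X_t=\sigma e_i$ with probability $A_{ii}/\sigma^2$ for each $i$, and $X_t=0$ otherwise. Then \eqref{eq:model} holds and $\Prob(X_t=0)\ge2/3$. Changing one $x_i$ from $x'$ to $x$ has $\chi^2$-divergence at most
\[
\theta^2(x-x')^2\Bigl(\frac1{\sigma^2(1-\theta L)}+\frac3{2\sigma^4}\Bigr).
\]
This is the right-hand side of \eqref{eq:chi}, and the rest of the proof is the same. \qed

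\section{Implementation}\label{sec:imp}

The procedure of Section~\ref{sec:proc} needs $d,T,\eps$ and $\sigma$, and no information on the spectrum. It runs $O(\delta^{-8})$ filters, each of which stores three vectors. On an entry stream, a step
\[
I+\eta(A_t-\lambda I)=(1-\eta\lambda)\Bigl(I+\frac\eta{1-\eta\lambda}A_t\Bigr)
\]
changes one coordinate and one scalar multiplier. Whole vectors are combined only once every $m\gg d$ entries. For fixed $\delta$, the amortised cost is thus $O(1)$ arithmetic operations per entry. With a Gaussian start no list is needed. With a short seed, the list of Lemma~\ref{lem:seed} belongs to the description of the procedure and is not counted as working memory.

The parameters were chosen to keep the proof short. The error terms decay very slowly with $d$, and we make no claim about performance in moderate dimension.

\appendix
\section{Technical lemm\ae}\label{sec:app}

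A random matrix $H$ has \emph{noise level} $v$ if $\Xi=H-\E H$ satisfies
\[
\E\,\Xi^*\Xi\preceq vI,\qquad\E\,\Xi\Xi^*\preceq vI,\qquad\E(\tr C\Xi)^2\le v\|C\|_F^2\ \text{ for all }C .
\]
Multiplication on either side by a fixed matrix $B$ gives level $\|B\|^2v$. Under \eqref{eq:model}, $A_t$ has noise level $\sigma^2$. Indeed $A_tC$ has rank at most one, so $(\tr A_tC)^2\le\|A_tC\|_F^2$.

\begin{lemma}\label{lem:noise}
Let $H,H'$ be independent, with noise levels $v,v'$ and means of norm at most $b,b'$. Then $HH'$ has noise level $vb'^2+b^2v'+vv'$. Consequently, a product of $n$ independent copies of $H$ has noise level $(b^2+v)^n-b^{2n}$.
\end{lemma}

\begin{proof}
The centred product is $\Xi\,\E H'+(\E H)\Xi'+\Xi\Xi'$. In each of the three second moments, the cross terms vanish by independence. The first two terms have levels $vb'^2$ and $b^2v'$. Conditioning on one factor shows that the third has level $vv'$. For instance,
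$\E(\tr C\Xi\Xi')^2\le v\,\E\|\Xi'C\|_F^2\le vv'\|C\|_F^2$.
The last claim follows by induction. \qed
\end{proof}

\begin{lemma}\label{lem:trace}
Let $H_1,\dots,H_n$ be i.i.d.\ $d\times d$ matrices with nonzero mean $B\succeq0$ and noise level $v$. Put $Z=H_n\cdots H_1$, $M=B^n$ and $\beta=v(d/\|M\|_F^2)^{1/n}$.
\begin{enumerate}
\item[(a)] $\E\|Z\|_F^2\le e^{n\beta}\|M\|_F^2$. If $B\succeq bI$ with $b>0$, then $\beta\le v/b^2$.
\item[(b)] Let $P$ be an orthogonal projector commuting with $B$, such that $\|(I-P)M\|_F^2\le\kappa^n\|M\|_F^2$ for some $\kappa\in(0,1)$. Then $Z_P=(PH_nP)\cdots(PH_1P)$ satisfies
\[
\E\|Z-Z_P\|_F^2\le\Bigl(\kappa^n+\frac{4\beta e^{4n\beta}}{1-\kappa}\Bigr)\|M\|_F^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $\Sigma\succeq0$, let $\mathcal S(\Sigma)=\E\,\Xi\Sigma\Xi^*$. Take orthonormal eigenbases $(a_i)$ of $\mathcal S(\Sigma)$ and $(b_j)$ of $\Sigma$. The array $\E\ip{a_i}{\Xi b_j}^2$ maps the eigenvalues of $\Sigma$ to those of $\mathcal S(\Sigma)$, and its row and column sums are at most $v$. Hence $\|\mathcal S(\Sigma)\|_p\le v\|\Sigma\|_p$ for all $p\in[1,\infty]$.

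Let $n_0+\dots+n_k=n-k$ with $n_i\ge0$. Let $\Xi_1,\dots,\Xi_k$ be independent copies of $\Xi$, and $C_0,\dots,C_k$ fixed matrices. Alternate the bound on $\mathcal S$ with H\"older's inequality for Schatten norms, and end with $\tr\Sigma\le d^{k/n}\|\Sigma\|_{n/(n-k)}$. This gives
\begin{equation}\label{eq:holder}
\E\|C_k\Xi_kC_{k-1}\cdots\Xi_1C_0\|_F^2\le v^kd^{k/n}\prod_{i=0}^k\|C_i\|_{2n/n_i}^2 .
\end{equation}

Expand $Z=\prod_t(B+\Xi_t)$ according to the set of positions where the noise is chosen. Different sets give orthogonal terms. A set of size $k$ gives a term as in \eqref{eq:holder} with $C_i=B^{n_i}$. Since $\|B^{n_i}\|^2_{2n/n_i}\le\|M\|_F^{2n_i/n}$, its second moment is at most $\beta^k\|M\|_F^2$. Summing gives $(1+\beta)^n\|M\|_F^2$. The second claim of (a) follows from $\|M\|_F^2\ge db^{2n}$.

The expansion of $Z_P$ is the same with $C_i=PB^{n_i}$, and the differences attached to different sets are again orthogonal. The empty set contributes at most $\kappa^n\|M\|_F^2$. For a set of size $k\ge1$, telescope the difference into $k+1$ terms, the $i$-th of which has $C_i=(I-P)B^{n_i}$. In \eqref{eq:holder} this gains a factor $\kappa^{n_i}$. So the difference has second moment at most
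\[
(k+1)\,\beta^k\|M\|_F^2\sum_{i=0}^k\kappa^{n_i}.
\]
For given $i$ and $n_i$, there are at most $n^{k-1}/(k-1)!$ such sets. The nonempty sets therefore contribute at most
\[
\frac{\|M\|_F^2}{1-\kappa}\sum_{k\ge1}(k+1)^2\beta^k\frac{n^{k-1}}{(k-1)!},
\]
and $(k+1)^2\le4^k$ proves (b). \qed
\end{proof}

\begin{lemma}\label{lem:LP}
Let $s_0,\dots,s_k\ge0$ satisfy $\Delta\sum_js_j\le1$, and suppose that $s_k=0$ or $k\Delta\ge1/\delta$. For $r'>0$, the maximum of $\sum_jp_je^{-s_j^2}$ over probability vectors with $\sum_jp_j\,j\Delta\le r'$ is at least $F(r')-\delta^2$.
\end{lemma}

\begin{proof}
By linear programming duality, the maximum equals $a+br'$ for some $a>0$ and $b\ge0$ such that $e^{-s_j^2}\le a+bj\Delta$ for all $j$. The hypotheses give $\min_js_j\le\delta$, so $a+bk\Delta\ge1-\delta^2$. If $a\ge1-\delta^2$, we are done. Otherwise $b>0$, and
\[
1\ge\Delta\sum_js_j\ge\int_0^{k\Delta}\sqrt{\log_+\frac1{a+bx}}\,dx\ge\frac1b\int_a^{1-\delta^2}\sqrt{\log(1/y)}\,dy .
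\]
Hence $a+br'\ge\int_0^{1-\delta^2}\min\{1,r'\sqrt{\log(1/y)}\}\,dy\ge F(r')-\delta^2$. \qed
\end{proof}

\begin{lemma}\label{lem:seed}
For large $d$, properties \eqref{eq:g1}--\eqref{eq:g3} hold for a standard Gaussian vector. If $N/d\to\infty$, they also hold for the uniform law on some list of $N$ vectors.
\end{lemma}

\begin{proof}
For a Gaussian vector, \eqref{eq:g1} is an identity, and \eqref{eq:g2} follows from $\operatorname{Var}(g^*Cg)\le2\|C\|_F^2$. If $\|C\|_F=1$, then $\E e^{-t\|Cg\|^2}\le(1+2t)^{-1/2}$ for $t>0$. Taking $t=1/(2b^2)$ gives $\Prob(\|Cg\|\le b)\le\sqrt e\,b$.

Now draw $g_1,\dots,g_N$ independently from the Gaussian law, and let $f$ be Lipschitz. Symmetrisation and the contraction principle \cite[Lemma 6.3, Theorem 4.12]{lt} give, with independent uniform signs $\epsilon_k$,
\[
\E\sup_{\|C\|_1\le1}\Bigl|\frac1N\sum_kf(g_k^*Cg_k)-\E f(g^*Cg)\Bigr|\le\frac{4\operatorname{Lip}(f)}N\,\E\Bigl\|\sum_k\epsilon_kg_kg_k^*\Bigr\| .
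\]
Split the last sum by sign, and use $\E\|\sum_{k\le N'}(g_kg_k^*-I)\|=O(\sqrt{N'd}+d)$ \cite[Theorem 4.7.1]{ver}. The right-hand side tends to zero.

So there is one list for which the supremum is $o(1)$ for the four functions $x$, $|x|$, $|x-1|$ and $\min\{1,(2-x/\delta^2)_+\}$. The first gives \eqref{eq:g1}. The last gives \eqref{eq:g3}, because $\sqrt{2e}<3$. The other two give \eqref{eq:g2}, through
\[
|g^*Cg-\tr C|\le|g^*C_0g|+\|C\|_1\bigl|\|g\|^2/d-1\bigr|,
\]
where $C_0=C-(\tr C)I/d$ has $\|C_0\|_1\le2\|C\|_1$ and $\|C_0\|_F\le\|C\|_F$. \qed
\end{proof}

\end{document}
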